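# A Short Proof of the Source Identification Conditions of mCCA-`sumcor`

Claude

*Autonomous unpublished manuscript*

***Abstract*—The all-at-once `sumcor` method of multiset Canonical Correlation Analysis (mCCA) extracts correlated variables from several datasets by solving one generalized eigenvalue problem. For the Joint Blind Source Separation (JBSS) model with known covariance matrices, Lehmann, Gabrielson, Hasija, and Adali gave two eigenvalue conditions under which it returns the sources up to scale factors and a common permutation. Their proof transforms the problem to block-diagonal form, solves it there, and transforms the solution back. In this paper, we prove their theorem without transforming the problem. One covariance computation shows that suitably weighted sources already solve it, and a count shows that these solutions form a basis. The argument covers a single source component vector as well as complete separation. We also show that a scale factor can be zero under the two conditions, and we determine exactly when separation with nonzero scale factors is guaranteed.**

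***Index Terms*—multiset canonical correlation analysis, joint blind source separation, source identification conditions, generalized eigenvalue problem.**

## I. Introduction

Multiset Canonical Correlation Analysis (mCCA) [1] looks for one linear combination per dataset such that the resulting *canonical variables* are strongly correlated. Among its variants, the all-at-once `sumcor` method of Nielsen [2] is especially convenient because it needs only one Generalized Eigenvalue Decomposition (GEVD). In Joint Blind Source Separation (JBSS), the canonical variables serve as estimates of latent sources. This use is justified by *source identification conditions*, which guarantee that each canonical variable contains one source instead of a mixture.

Several works have studied such conditions. Li et al. [3] obtained them for deflationary mCCA. Hasija et al. [4] showed that, under the JBSS model, the covariance matrix of the whitened and concatenated datasets is similar to a block-diagonal matrix with one block per Source Component Vector (SCV). They used this to detect which sources are correlated across which datasets. Richard et al. [5] considered the special model in which each dataset mixes shared components plus individual noise, and proved that the GEVD separates the sources if its leading eigenvalues are distinct. For general SCV covariance matrices, the conditions are the main result of Lehmann et al. [6, Theorem 3]. Their proof [6, Appendix C] is the closest work to ours and the only argument for the general statement that we know of. Like [4], it passes through a block-diagonal form, and most of its length is spent on moving to that form and back.

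Working with the model of [6] and the true covariance matrices, we contribute the following:

- We prove [6, Theorem 3] by verifying and counting solutions of the original GEVD. The proof uses only elementary linear algebra and the spectral theorem for symmetric matrices.
- We obtain the statement for a single SCV directly. It is part of [6, Theorem 3], but the proof there is written for the case in which all SCVs satisfy the conditions.
- We show that the scale factors in the theorem can vanish, and we give necessary and sufficient conditions for every `sumcor` output to separate the sources with nonzero scale factors.

Section II fixes the notation, and Section III describes the method and the model. Section IV states the results and compares the proofs, and Section V concludes. The proofs are in the Appendix.

## II. Notation

Vectors are bold lowercase letters and matrices are bold capitals. All quantities are real. We write $\theta(k)$ for the $k^{\text{th}}$ entry of $\boldsymbol{\theta}$, $\mathbf{e}_n$ for the $n^{\text{th}}$ standard basis vector of $\mathbb{R}^N$, and $\delta_{mn}$ for the Kronecker delta. There are $K\geq 2$ datasets of dimension $N$. A vector $\mathbf{t}\in\mathbb{R}^{NK}$ is split into consecutive blocks $\mathbf{t}^{[1]},\ldots,\mathbf{t}^{[K]}\in\mathbb{R}^N$. Eigenvalues are listed with multiplicity and in descending order.

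## III. Background

### A. mCCA-`sumcor`

Let $\mathbf{x}\in\mathbb{R}^{NK}$ be a zero-mean random vector whose blocks $\mathbf{x}^{[k]}$ are the datasets. Let $\mathbf{C}_{\mathbf{x}}=\mathbb{E}\{\mathbf{x}\mathbf{x}^{\mathsf T}\}$, and let $\mathbf{D}_{\mathbf{x}}$ be the block-diagonal matrix with blocks $\mathbb{E}\{\mathbf{x}^{[k]}(\mathbf{x}^{[k]})^{\mathsf T}\}$. If $\mathbf{D}_{\mathbf{x}}$ is positive definite, the GEVD

$$\mathbf{C}_{\mathbf{x}}\mathbf{t}=\phi\,\mathbf{D}_{\mathbf{x}}\mathbf{t}\tag{1}$$

has real eigenvalues $\phi_1\geq\cdots\geq\phi_{NK}$. The `sumcor` method [2], [6] selects eigenvectors $\mathbf{t}_1,\ldots,\mathbf{t}_N$ for $\phi_1,\ldots,\phi_N$ that are $\mathbf{D}_{\mathbf{x}}$-orthonormal, i.e., $\mathbf{t}_i^{\mathsf T}\mathbf{D}_{\mathbf{x}}\mathbf{t}_j=\delta_{ij}$. It returns

$$u_i^{[k]}=(\mathbf{t}_i^{[k]})^{\mathsf T}\mathbf{x}^{[k]},\qquad \mathbf{u}^{[k]}=\big[u_1^{[k]},\ldots,u_N^{[k]}\big]^{\mathsf T}.$$

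We call the result of any such selection an *output*. Normalizing the eigenvectors differently would only multiply the canonical variables by nonzero constants.

### B. Joint Blind Source Separation

In the JBSS model [3], [6],

$$\mathbf{x}^{[k]}=\mathbf{A}^{[k]}\mathbf{s}^{[k]},\qquad k=1,\ldots,K,\tag{2}$$

with invertible $\mathbf{A}^{[k]}\in\mathbb{R}^{N\times N}$ and sources $\mathbf{s}^{[k]}=[s_1^{[k]},\ldots,s_N^{[k]}]^{\mathsf T}$. The $n^{\text{th}}$ SCV is $\mathbf{s}_n=[s_n^{[1]},\ldots,s_n^{[K]}]^{\mathsf T}$. We assume, for all $n$ and $k$:

- (A1) $\mathbb{E}\{s_n^{[k]}\}=0$.
- (A2) $\mathbb{E}\{(s_n^{[k]})^2\}=1$.
- (A3) $\mathbb{E}\{\mathbf{s}_n\mathbf{s}_m^{\mathsf T}\}=\mathbf{0}$ for $m\neq n$.

The blocks of $\mathbf{D}_{\mathbf{x}}$ are then $\mathbf{A}^{[k]}(\mathbf{A}^{[k]})^{\mathsf T}$, so $\mathbf{D}_{\mathbf{x}}$ is positive definite. We denote the eigenvalues of $\mathbf{C}_{\mathbf{s}_n}=\mathbb{E}\{\mathbf{s}_n\mathbf{s}_n^{\mathsf T}\}$ by $\lambda_n^{[1]}\geq\cdots\geq\lambda_n^{[K]}$, and we fix a unit-norm eigenvector $\boldsymbol{\theta}_n$ for $\lambda_n^{[1]}$.

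Reference [6] makes a further assumption, (A4): no reordering of the datasets makes any $\mathbf{C}_{\mathbf{s}_n}$ block-diagonal. Our theorems hold with or without it.

## IV. Source identification conditions of mCCA-`sumcor`

### A. The identification theorem

Write $u^{[k]}=(\mathbf{t}^{[k]})^{\mathsf T}\mathbf{x}^{[k]}$. The $k^{\text{th}}$ block row of (1) says that the residual $\sum_l u^{[l]}-\phi u^{[k]}$ is uncorrelated with the $k^{\text{th}}$ dataset. If all $u^{[l]}$ are weighted sources from one SCV, this residual is automatically uncorrelated with every other SCV. The one remaining requirement is that the weights form an eigenvector of that SCV's covariance matrix. This observation leads to Theorem 1, which is [6, Theorem 3] with the permutation and scale factors written out.

**Theorem 1** (Source identification conditions of `sumcor` [6])**.** *Assume* (2) *and* (A1)–(A3)*. Suppose that an index $n$ satisfies*

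1) $\lambda_n^{[1]}\neq\lambda_m^{[1]}$ *for all $m\neq n$,*
2) $\lambda_n^{[1]}>\lambda_m^{[j]}$ *for all $m=1,\ldots,N$ and $j=2,\ldots,K$.*

*Let $p(n)\in\{1,\ldots,N\}$ be the number of indices $m$ with $\lambda_m^{[1]}\geq\lambda_n^{[1]}$. Then* `sumcor` *identifies $\mathbf{s}_n$ in the sense that every output satisfies*

$$u_{p(n)}^{[k]}=\varepsilon_n\,\theta_n(k)\,s_n^{[k]},\qquad k=1,\ldots,K,\tag{3}$$

*for some sign $\varepsilon_n\in\{-1,1\}$. If every $n$ satisfies both conditions, then*

$$\mathbf{u}^{[k]}=\mathbf{P}\,\boldsymbol{\Gamma}^{[k]}\mathbf{s}^{[k]},\qquad k=1,\ldots,K,\tag{4}$$

*where $\mathbf{P}$ is a permutation matrix common to all datasets and $\boldsymbol{\Gamma}^{[k]}=\operatorname{diag}\big(\varepsilon_1\theta_1(k),\ldots,\varepsilon_N\theta_N(k)\big)$.*

Appendix A contains the proof. Up to the arbitrary signs, these are the same matrices $\boldsymbol{\Gamma}^{[k]}$ as in [6, Appendix C]. They need not be invertible, as we discuss in Section IV-C.

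### B. Connection to earlier proofs

The proof in [6] introduces five auxiliary $NK\times NK$ matrices: a joint mixing matrix, the covariance matrix of all sources, a permutation from dataset order to SCV order, the reordered covariance matrix, and a transformed eigenvector matrix. It converts (1) into a block-diagonal eigenvalue problem, determines the pattern of the leading eigenvectors, and then traces this pattern back through the permutation and the mixing.

Our proof needs none of these matrices and neither of the two transformations. The candidate solutions are specified by their canonical variables, so they are in the form (3) from the start. What remains is to check one covariance and one orthogonality relation, and to locate $\lambda_n^{[1]}$ in the list of eigenvalues.

The simplification lies in this route. The fact that the eigenvalues of (1) are those of the SCV covariance matrices, and the form of the eigenvectors, are known from [4] and [6]. Reading (1) one block row at a time is standard, see, e.g., [7], and viewing the canonical variables as regressions of one common variable on the datasets goes back to Carroll [8].

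### C. Vanishing scale factors

Let $N=2$, $K=3$, and

$$\mathbf{C}_{\mathbf{s}_1}=\begin{bmatrix}1&0.5&0.5\\0.5&1&0.5\\0.5&0.5&1\end{bmatrix},\qquad \mathbf{C}_{\mathbf{s}_2}=\begin{bmatrix}1&0.7&0.2\\0.7&1&-0.2\\0.2&-0.2&1\end{bmatrix}.$$

The first matrix has eigenvalues $2,\,0.5,\,0.5$. The second has eigenvalues $1.7,\,1.1,\,0.2$, with eigenvectors $[1,1,0]^{\mathsf T}$, $[1,-1,4]^{\mathsf T}$, $[2,-2,-1]^{\mathsf T}$. Independent zero-mean Gaussian SCVs with these covariance matrices satisfy (A1)–(A4), and both satisfy Conditions 1 and 2. Nevertheless, (3) gives $u_2^{[3]}=0$, so the source $s_2^{[3]}$ is lost.

The scaling in [6, Theorem 3] must therefore be allowed to contain zeros. If nonzero scale factors are required, the statement is false without a further hypothesis. The next theorem supplies that hypothesis and a converse.

**Theorem 2** (Separation with nonzero scale factors)**.** *Assume* (2) *and* (A1)–(A3)*. Every output of* `sumcor` *has the form* (4)*, for some permutation matrix $\mathbf{P}$ and invertible diagonal matrices $\boldsymbol{\Gamma}^{[k]}$, if and only if every $n$ satisfies Conditions 1 and 2 and*

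3) *$\boldsymbol{\theta}_n$ has no zero entry.*

Appendix B contains the proof. For the special model of [5], the necessity of distinct leading eigenvalues was already noted there.

Condition 3 holds under (A4) if all source correlations are nonnegative. Indeed, by the Perron–Frobenius theorem, the largest eigenvalue of a symmetric irreducible nonnegative matrix is simple and has an eigenvector with positive entries [9, Theorem 8.4.4]. This use of the theorem follows [4].

## V. Summary and Discussion

We have proved the source identification conditions of all-at-once `sumcor` from [6] by listing a basis of solutions of its GEVD. Each SCV supplies $K$ solutions, and the method keeps the $N$ with the largest eigenvalues. Conditions 1 and 2 ensure that the best solution of a given SCV is kept and is not tied with any other. Condition 3 ensures that this solution is nonzero in every dataset, which is needed before the canonical variables can be normalized to unit variance. These results concern the true covariance matrices and do not bound the error for finite samples.

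## Appendix

### A. Proof of Theorem 1

We proceed in two steps:

1) Verify that each eigenvector of an SCV covariance matrix yields a solution of (1).
2) Count these solutions and locate the one for $\lambda_n^{[1]}$.

*Proof.* 1) Let $\mathbf{C}_{\mathbf{s}_m}\boldsymbol{\theta}=\lambda\boldsymbol{\theta}$. Since $\mathbf{s}^{[k]}=(\mathbf{A}^{[k]})^{-1}\mathbf{x}^{[k]}$, we can choose $\mathbf{t}$ such that

$$(\mathbf{t}^{[k]})^{\mathsf T}\mathbf{x}^{[k]}=\theta(k)\,s_m^{[k]},\qquad k=1,\ldots,K.\tag{5}$$

Then $\mathbf{t}^{\mathsf T}\mathbf{x}=\boldsymbol{\theta}^{\mathsf T}\mathbf{s}_m$, so the $k^{\text{th}}$ block of $\mathbf{C}_{\mathbf{x}}\mathbf{t}-\lambda\mathbf{D}_{\mathbf{x}}\mathbf{t}$ is

$$\mathbf{A}^{[k]}\,\mathbb{E}\Big\{\mathbf{s}^{[k]}\big(\boldsymbol{\theta}^{\mathsf T}\mathbf{s}_m-\lambda\,\theta(k)\,s_m^{[k]}\big)\Big\}.$$

By (A2), the $m^{\text{th}}$ entry of this expectation is $(\mathbf{C}_{\mathbf{s}_m}\boldsymbol{\theta})(k)-\lambda\theta(k)=0$. The other entries vanish by (A3). Hence $\mathbf{t}$ solves (1) with $\phi=\lambda$.

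2) For each $m$, let $\boldsymbol{\theta}$ run through an orthonormal eigenbasis of $\mathbf{C}_{\mathbf{s}_m}$ containing $\boldsymbol{\theta}_m$. The resulting $NK$ solutions are $\mathbf{D}_{\mathbf{x}}$-orthonormal, because those built from $(m,\boldsymbol{\theta})$ and $(m',\boldsymbol{\theta}')$ satisfy

$$\mathbf{t}^{\mathsf T}\mathbf{D}_{\mathbf{x}}\mathbf{t}'=\sum_{k=1}^K\theta(k)\,\theta'(k)\,\mathbb{E}\big\{s_m^{[k]}s_{m'}^{[k]}\big\}=\delta_{mm'}\,\boldsymbol{\theta}^{\mathsf T}\boldsymbol{\theta}'.$$

They therefore form a basis of $\mathbb{R}^{NK}$, and the eigenvalues of (1) are exactly the $NK$ numbers $\lambda_m^{[j]}$. By Conditions 1 and 2, $\lambda_n^{[1]}$ occurs only once among them, in position $p(n)\leq N$. Thus $\mathbf{t}_{p(n)}$ is, up to sign, the solution built from $(n,\boldsymbol{\theta}_n)$, and (5) gives (3). If every $n$ satisfies the conditions, the $\lambda_n^{[1]}$ are distinct, so $p$ is a permutation and (3) is (4) with $\mathbf{P}\mathbf{e}_n=\mathbf{e}_{p(n)}$. □

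### B. Proof of Theorem 2

Sufficiency follows from the formula for $\boldsymbol{\Gamma}^{[k]}$ in Theorem 1. For necessity, we use the basis from Appendix A, whose construction did not require Conditions 1 and 2. There are two steps:

1) Show that $\phi_1,\ldots,\phi_N$ are simple eigenvalues of (1).
2) Show that they are the numbers $\lambda_m^{[1]}$.

*Proof.* Suppose that every output has the form (4) with invertible $\boldsymbol{\Gamma}^{[k]}$. Each canonical variable of each output is then a nonzero multiple of a single source.

1) Fix $i\leq N$. Any $\mathbf{D}_{\mathbf{x}}$-normalized eigenvector for $\phi_i$ extends to a $\mathbf{D}_{\mathbf{x}}$-orthonormal eigenbasis, so it is the vector $\mathbf{t}_i$ of some output. Assume that two different basis vectors $\mathbf{t}$ and $\mathbf{t}'$, built from $(m,\boldsymbol{\theta})$ and $(m',\boldsymbol{\theta}')$, both have eigenvalue $\phi_i$. Whenever $a^2+b^2=1$, the vector $a\mathbf{t}+b\mathbf{t}'$ occurs in an output, and its canonical variable in the first dataset is

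$$a\,\theta(1)\,s_m^{[1]}+b\,\theta'(1)\,s_{m'}^{[1]}.$$

The choices $(a,b)=(1,0)$ and $(0,1)$ show that $\theta(1)$ and $\theta'(1)$ are nonzero. If $m\neq m'$, the choice $a=b$ gives a mixture of two uncorrelated sources. If $m=m'$, some choice of $(a,b)$ gives zero. Both are excluded, so $\phi_i$ is simple.

2) By step 1, $\phi_1>\cdots>\phi_N>\phi_{N+1}$, and $\mathbf{t}_1,\ldots,\mathbf{t}_N$ are basis vectors up to sign. Since $\mathbf{P}$ is a permutation, each SCV supplies exactly one of them. Hence each $\mathbf{C}_{\mathbf{s}_m}$ has exactly one eigenvalue that is at least $\phi_N$, and this must be $\lambda_m^{[1]}$. The $\lambda_m^{[1]}$ are thus the distinct numbers $\phi_1,\ldots,\phi_N$ in some order, and all other $\lambda_m^{[j]}$ are smaller than $\phi_N$. This gives Conditions 1 and 2 for every $n$. Now (3) applies, and Condition 3 follows because no canonical variable is zero. □
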